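# Survival Impact Index and the Sharp Boundary for Ultrahigh-dimensional Screening under Informative Censoring

Claude

*Autonomous unpublished manuscript*

## Summary

Marginal screening of censored lifetimes usually rests on two assumptions: censoring is noninformative, and every important covariate has a marginal signal. We drop both. Censoring may depend on the failure time and the covariates in any way, provided each subject has probability at least $\gamma$ of complete follow-up. Confounders may be unmeasured. We introduce a masking function whose comparison with $\log(1/\gamma)$ decides whether a bounded effect can be hidden.

Suppose that the effect acts on a time scale with lower tail at most of order $\exp(-z^\alpha)$, $\alpha\ge1$, and that the dependence among covariates is bounded. We then obtain the minimax boundary for sure screening, including its constant. The result covers finite-valued covariates with arbitrary interactions, and additive effects in unconfounded or Gaussian designs. When finite, the critical effect size has order $\{\log(n/\log p)\}^{1/\alpha-1}$. A screener based on the earliest failures succeeds above the boundary, and below it every procedure fails in the worst case. Under positivity conditions, the unmodified Kaplan–Meier survival impact index attains the same order for effects with a concave contrast.

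**Keywords:** Informative censoring; Minimax boundary; Model-free screening; Sure independence screening; Unmeasured confounding

## 1. Introduction

The first step in analyzing ultrahigh-dimensional survival data is usually to rank the covariates by marginal association and discard most of them (Fan and Lv, 2008). Model-free rankings have been built from quantiles (He et al., 2013) and from Kendall's $\tau$ (Song et al., 2014). Li et al. (2016) proposed the survival impact index (SII), an integrated distance between covariate-stratified and unstratified Kaplan–Meier curves.

Their guarantee assumes that failure and censoring are independent within each stratum, and that the marginal SII of every important covariate exceeds a given level. Patients who withdraw because they are deteriorating violate the first assumption. Cancellation between correlated covariates violates the second. Li et al. closed by suggesting that iteration might help with dependent censoring. We ask which effects can be screened at all when both problems are present.

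Covariate-dependent censoring has been treated under conditional independence (Gorst-Rasmussen and Scheike, 2013; Xu et al., 2020), and dependent censoring under a copula model (Emura and Chen, 2016). Without such structure the survival distribution is not identified (Tsiatis, 1975; Peterson, 1976). Cancellation is usually excluded by assumption or argued to be nongeneric (Bühlmann et al., 2010). To our knowledge, no sure screening guarantee or minimax boundary has been available without either a censoring model or a marginal signal condition.

Screening does not require identification of the survival distribution. It requires only that an important covariate leave some trace in the data. We show that censoring and confounding have a limited ability to remove that trace among the earliest failures, and we compute the limit exactly.

Several ideas used here come from elsewhere:

- Information in an extreme tail underlies identification at infinity (Chamberlain, 1986; D'Haultfœuille and Maurel, 2013) and the identification of dependent competing risks (Heckman and Honoré, 1989).
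- Comparing an effect with a bounded bias goes back to Cornfield et al. (1959) and Rosenbaum (2004).
- The closest result we know is that of Howard and Pimentel (2021), in which tail-focused tests for matched pairs withstand any bounded hidden bias under normal errors.
- Scanning over tails follows Donoho and Jin (2004).
- Our lower bound uses exponential tails to hide a shift, as the Laplace mechanism does (Dwork et al., 2006).

Section 2 characterizes the effects that can be masked and bounds the SII from below. Section 3 gives the screening results, and Section 4 works out examples. Proofs are in the Appendix.

## 2. Survival impact index under informative censoring

Let $T$ be the failure time, $C\ge0$ the censoring time and $\mathbf X=(X_1,\dots,X_p)^T$ the covariates. We observe $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=T\wedge C$ and $\delta=I(T\le C)$. Let $\tau$ be the end of the study. Our only condition on censoring is the following.

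**(C1)** $T$ has a density, and $P(C\ge T\wedge\tau\mid \mathbf X,T)\ge\gamma$ for a constant $\gamma\in(0,1)$.

If $T$ and $C$ are independent given $\mathbf X$, this follows from the usual positivity condition. It also allows withdrawal caused by imminent failure.

To describe the effect of $X_j$, let $\ell$ be an unknown continuous, strictly increasing function with $\ell(\tau)=0$, and write

$$Z=\ell(T)=\eta\, g(X_j,V)+H,\qquad H\perp X_j\mid V. \tag{1}$$

Here $\eta>0$ is the size of the effect and $g$ its shape. The variable $V$ collects confounders and effect modifiers, measured or not. The term $H$ contains the other covariates, frailties and noise, and no sparsity is imposed on it.

We call the law of $(X_j,V)$, together with a bounded $g$, a *configuration*. It is *regular* if one of the following holds:

- **(R1)** $X_j$ takes finitely many values.
- **(R2)** $X_j$ is independent of $V$, and $g=g(x)$.
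- **(R3)** $(X_j,V)$ is Gaussian, $\mathrm{var}(X_j\mid V)>0$, and $g=g(x)$ is continuous.

For $q\ge0$ and $b\ge0$, put $u_{q,b}(x)=E\{q(V)e^{-bg(x,V)}\mid X_j=x\}$. The *masking function* is

$$\mathcal D(b)=\inf_q\ \log\frac{\operatorname{ess\,sup}_x u_{q,b}(x)}{\operatorname{ess\,inf}_x u_{q,b}(x)}, \tag{2}$$

where $q$ ranges over bounded nonnegative functions with $Eq(V)>0$. It satisfies $\mathcal D(0)=0$ and is Lipschitz with constant $2\sup|g|$.

The definition is motivated by the identity

$$E(e^{-\theta Z}\mid X_j=x)=u_{q,\theta\eta}(x),\qquad q(V)=E(e^{-\theta H}\mid V). \tag{3}$$

For large $\theta$, the left side describes the earliest failures. The rest of the model affects it only through $q$. Censoring can alter it only by a factor between $\gamma$ and 1.

Call a model *light-tailed* if $P(T<\tau)>0$ and $m(\theta)=Ee^{-\theta Z}$ is finite for all $\theta>0$.

**Theorem 1.** *Fix a configuration and $\eta=1$. Let $\mathcal D_\infty=\limsup_{b\to\infty}\mathcal D(b)$.*

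*(a) If the configuration is regular and $\mathcal D_\infty>\log(1/\gamma)$, then $X_j$ and $(Y,\delta)$ are dependent in every light-tailed model satisfying (1) and (C1).*

*(b) If $\mathcal D_\infty<\log(1/\gamma)$, then they are independent in some such model.*

We next show that the SII detects such dependence. Define

$$G_k(t,x)=P(Y\le t,\delta=1,X_k>x),\qquad R_k(t,x)=P(Y\ge t,X_k>x),$$

and $\Lambda_{k,x}(t)=\int_0^tG_k(ds,x)/R_k(s,x)$. Write $G,R,\Lambda$ for the unstratified versions. With Kaplan–Meier estimators $\hat S$ and a weight $W_\xi$ of total mass one, the estimated SII is

$$\hat\xi_k=\int_{\mathcal T\times\mathcal X}W_\xi(t,x)\,|\hat S(t\mid X_k>x)-\hat S(t)|\,dx\,dt .$$

Under informative censoring these curves are biased, and $\hat\xi_k$ estimates

$$\xi_k^\circ=\int_{\mathcal T\times\mathcal X}W_\xi(t,x)\,|e^{-\Lambda_{k,x}(t)}-e^{-\Lambda(t)}|\,dx\,dt .$$

Throughout, $K\ge1$ is a constant.

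**(C2)** $\mathcal T=[0,\tau]$, $\mathcal X=[x_0,x_1]$ and $W_\xi\ge1/K$. The density of $T$ is at most $K$ on $\mathcal T$. Moreover $P(T\le\tau)\ge1/K$, and $P(T\ge\tau,X_k>x_1)\ge1/K$ for all $k$.

Suppose that $X_j$ has conditional density $\pi(x\mid V)$, with respect to Lebesgue measure or counting measure on the integers. We say that $X_j$ has a *concave contrast* if there are shifts $d_1,d_2$ (integers in the discrete case) and an interval $I=(a,a+3w]\subset\mathcal X$ with the following properties. First, $w\ge1/K$ and $P(T\ge\tau,\ a+w<X_j\le a+2w)\ge1/K$. Second, almost surely and for almost every $x\in I$,

$$\pi(x\mid V)\le K\{\pi(x+d_1\mid V)\,\pi(x+d_2\mid V)\}^{1/2}, \tag{4}$$

$$g(x,V)\ge\tfrac12\{g(x+d_1,V)+g(x+d_2,V)\}+1. \tag{5}$$

Here $g$ need not be bounded or additive.

With $d_1=d_2$, condition (4) is ordinary overlap and (5) is a shift of constant sign. With $d_1=-d_2$, condition (5) is a concave bend. In that case (4) holds for natural exponential families whose carrier density is bounded above and away from zero at the points involved, however strongly the natural parameter depends on $V$. For instance, a normal conditional law with variance $\sigma^2$ needs only $K\ge e^{d_1^2/(2\sigma^2)}$.

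**Theorem 2.** *Assume (1), (C1) and (C2), and let $X_j$ have a concave contrast. There are constants $c_1,c_2>0$, depending only on $\gamma$ and $K$, such that*

$$\xi_j^\circ\ \ge\ c_1\,\frac{m(\theta)^4}{m(2\theta)^2},\qquad\theta=c_2/\eta,$$

*whenever $m(2\theta)<\infty$.*

The constants do not involve $p$, the other effects or the censoring mechanism beyond $\gamma$. A marginal signal condition is therefore a consequence of a condition on the effect at fixed $V$.

## 3. Variable screening

Let $n^2\le p\le\exp(n^\kappa)$ for a fixed $\kappa<1$. For $\alpha\ge1$ put

$$N=n/\log p,\qquad \theta_n=(\log N)^{1-1/\alpha}.$$

We use two further conditions.

**(C3)** $P(Z\le-z)\le Ke^{-z^\alpha}$ for $z\ge0$. If $\alpha>1$, also $P(Z\le-1)\ge1/K$. If $\alpha=1$, also $P(Z\le-z)\ge e^{-z}/K$ for $z\ge0$.

**(C4)** $\mathrm{var}\{\sum_kf_k(X_k)\}\le K\sum_k\mathrm{var}\{f_k(X_k)\}$ for all bounded $f_1,\dots,f_p$.

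Cox models whose relative risk has finite mean satisfy (C3) with $\alpha=1$, taking for $\ell$ the normalized log cumulative baseline hazard. Log-normal models with a sub-Gaussian regression function satisfy it with $\alpha=2$, after rescaling $\ell$.

Condition (C4) is used only to bound the number of retained covariates. For a Gaussian copula it holds with $K$ equal to the largest eigenvalue of the latent correlation matrix (Guo and Zhang, 2022, Corollary 2).

**Corollary 1** (Sure screening property). *Assume (C1), (C2) and (C4). There is $\beta_0=\beta_0(\alpha,\gamma,K)$ such that the following holds for large $n$ with probability at least $1-2/p$. The $[n/\log n]$ largest $\hat\xi_k$ include every $j$ for which (1) and (C3) hold with a concave contrast and $\eta\ge\beta_0/\theta_n$.*

The best constant calls for a modified index. Let $\mathcal E_t=\{Y\le t,\delta=1\}$, let $P_n$ be the empirical measure, and define

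$$\hat\zeta_k=\sup\big\{|P_n(X_k>x\mid\mathcal E_t)-P_n(X_k>x)|:\ x\in\mathbb R,\ t\le\tau,\ nP_n(\mathcal E_t)\ge\log n\log p\big\}. \tag{6}$$

Set $\hat\zeta_k=0$ if no $t$ qualifies. This index compares the earliest observed failures with the whole cohort. By Bayes' rule, it is the supremum of an SII-type integrand in which crude incidence replaces the Kaplan–Meier curve and early times are weighted heavily. It uses no knowledge of $\ell,g,\alpha,\gamma$ or $K$. Let $\hat{\mathcal M}$ index the $[n/\log n]$ largest $\hat\zeta_k$.

Fix a configuration and $\beta>0$. Let $\mathcal P_j$ contain all laws satisfying (C1), (C3) and (C4) under which $X_j$ obeys (1) with this configuration and

$$\eta=\beta/\theta_n .$$

Put $\mathcal D^*(\beta)=\max_{0\le b\le\beta}\mathcal D(b)$ if $\alpha>1$, and $\mathcal D^*(\beta)=\mathcal D(\beta)$ if $\alpha=1$.

**Theorem 3** (Sharp screening boundary).

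*(a) Suppose that the configuration is regular and $\mathcal D^*(\beta)>\log(1/\gamma)$. Then, for every $K$ and all large $n$,*

$$\min_j\inf_{P\in\mathcal P_j}P(j\in\hat{\mathcal M})\ge1-2/p .$$

*(b) Suppose that $\mathcal D^*(\beta)<\log(1/\gamma)$. Then, for every sufficiently large $K$, any rule $\tilde{\mathcal M}$ that retains at most $\sqrt p$ covariates satisfies*

$$\min_j\inf_{P\in\mathcal P_j}P(j\in\tilde{\mathcal M})\le p^{-1/2+o(1)} .$$

The event used in (a) does not depend on $j$, so all covariates with the given configuration are retained together. Part (b) covers joint, iterative and randomized rules with unlimited computing time. Iteration therefore cannot move the boundary over this class, in which $V$ may be unmeasured.

Part (b) also shows that the order $1/\theta_n$ in Corollary 1 is optimal when $K$ is large. To see this, take (R2) with a normal $X_j$, a bounded $g$ satisfying (5), and a small $\beta$. The laws constructed in the proof of (b) then satisfy all the conditions of the corollary except the lower bound on $\eta$.

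## 4. Examples

**Unconfounded additive effects.** Under (R2), $u_{q,b}$ is proportional to $e^{-bg}$. Hence $\mathcal D(b)=b\operatorname{osc}(g)$, where osc denotes the essential oscillation. The boundary is

$$\eta\operatorname{osc}(g)=\log(1/\gamma)\,\{\log(n/\log p)\}^{1/\alpha-1}.$$

For the Cox model this is a Cornfield-type condition: the largest hazard ratio must exceed $1/\gamma$. For $\alpha>1$ the boundary tends to zero for every $\gamma>0$.

**Genotypes under population stratification.** Let $X_j\mid V$ be binomial$(2,V)$, where the allele frequency $V$ has support $[0,1]$, and let $g=g(x)$. Put

$$\pi_x=P(X_j=x),\qquad \Gamma=\frac{2\sqrt{\pi_0\pi_2}}{\pi_1}\ge1,\qquad \Delta=g(1)-\frac{g(0)+g(2)}2 .$$

The closed cone generated by the vectors $((1-v)^2,2v(1-v),v^2)$ is $\{y\ge0:y_1^2\le4y_0y_2\}$. Thus the closure of the set of attainable $u\ge0$ is described by $u(1)\le\Gamma e^{-b\Delta}\{u(0)u(2)\}^{1/2}$. It follows that

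$$\mathcal D(b)=(b\Delta-\log\Gamma)_+ .$$

A heterozygote advantage $\Delta>0$ has boundary $\beta\Delta=\log(\Gamma/\gamma)$. If $\Delta\le0$, Theorem 1(b) shows that the effect can be hidden exactly, whatever its size. The sign in (5) is therefore essential.

**Gaussian covariates.** Under (R3), standardize $X_j$ and let $\varrho^2=\mathrm{var}\{E(X_j\mid V)\}\in(0,1)$. Given $X_j=x$, the variable $E(X_j\mid V)/\varrho^2$ is $N(x,s^2)$, where $s^2=(1-\varrho^2)/\varrho^2$. This variable is sufficient for $x$. So the functions $e^{bg}u_{q,b}$ are exactly the convolutions of bounded nonnegative functions with the $N(0,s^2)$ density $\phi_s$.

Such a convolution is log-convex after multiplication by $e^{x^2/(2s^2)}$. Therefore

$$\mathcal D(b)\ge b\Big\{g(x)-\frac{g(x-d)+g(x+d)}2\Big\}-\frac{d^2}{2s^2}\qquad\text{for all }x,d .$$

A bounded convex function on $\mathbb R$ is constant. Hence every bounded, continuous, nonconstant additive effect has a finite boundary, for every $\varrho^2<1$ and $\gamma>0$.

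## 5. Discussion

Informative censoring prevents estimation of the survival curve, but it need not prevent screening. For $\alpha>1$, the Kaplan–Meier SII asymptotically retains every fixed effect with a concave contrast, even though each curve it uses may be biased.

The results have limits:

- They rely on the lower tail of $Z$, and the boundary decreases at best logarithmically. Theorem 3(b) shows that this is unavoidable under (C1).
- Convex effects in Gaussian designs, including linear ones, are not covered by the positive results.
- Covariates associated only with censoring may be retained.
- The equality cases in Theorems 1 and 3 are not settled, and parts (a) are proved only for regular configurations.
- The sample size required in Theorem 3(a) is not explicit, and we report no numerical study.

## Appendix

Let $\Pi$ be the law of $X_j$, $B=\sup|g|$ and $\lambda=\gamma/K$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathsf s$, each of the bounds

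$$P(A)-P_n(A)\le2\{vP(A)\}^{1/2},\qquad P_n(A)-P(A)\le2\{vP_n(A)\}^{1/2}$$

holds for all $A$ in the class with probability at least $1-\epsilon$. Here $v=\{\log \mathsf s(2n)+\log(4/\epsilon)\}/n$.

Apply this with $\epsilon=1/p$ to the sets $\mathcal E_t\cap\{X_k>x\}$ and $\{Y\ge t,X_k>x\}$, over all $k$, $t\ge0$ and $x\ge-\infty$. Their shatter coefficient is $O(pn^2)$. So with probability at least $1-2/p$, uniformly over these sets,

$$|P_n(A)-P(A)|=O\big(\{P(A)/N\}^{1/2}+1/N\big). \tag{7}$$

Next, let $U$ be square integrable and $a_k=\mathrm{cov}\{U,I(X_k>y_k)\}$ for arbitrary $y_k$. Then $\sum_k a_k^2=\mathrm{cov}\{U,\sum_k a_kI(X_k>y_k)\}$. Cauchy–Schwarz and (C4) give

$$\sum_ka_k^2\le K\,\mathrm{var}(U)/4. \tag{8}$$

Finally, for $\theta>0$ with $m(\theta)<\infty$, define

$$\mu(A)=E(e^{-\theta Z};X_j\in A),\qquad\mu_1(A)=E(\delta e^{-\theta Z};Z\le0,X_j\in A),\qquad m_1=\mu_1(\mathbb R).$$

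By (3), $\mu=u_{q,\theta\eta}\Pi$ for some $q\ge0$. By (C1),

$$\mu_1\le\mu\le\mu_1/\gamma+\Pi,\qquad m_1\ge\gamma E(e^{-\theta Z};Z\le0). \tag{9}$$

**Lemma 1.** *Let the configuration be regular. Suppose that $q_i\ge0$ and the finite measures $u_{q_i,b}\Pi$ converge weakly to $u\Pi$, where $1\le u\le L$. Then $\mathcal D(b)\le\log L$.*

*Proof.* By truncation we may assume that each $q_i$ is bounded. It suffices to approximate $u$ uniformly by functions $u_{q,b}$ with bounded $q$. Under (R1), weak convergence is uniform convergence on the atoms. Under (R2), $u_{q_i,b}$ is a multiple of $e^{-bg}$, and the multiples converge.

Under (R3) with $\varrho=0$ we are in case (R2). Otherwise, by Section 4, $f_i=e^{bg}u_{q_i,b}=\tilde q_i*\phi_s$ with $\tilde q_i\ge0$. Also $f_i\Pi\to f\Pi$ weakly, where $f=e^{bg}u$ is bounded. Write

$$e^{x^2/(2s^2)}f_i(x)=\int e^{xy/s^2}\nu_i(dy),\qquad \nu_i(dy)=\tilde q_i(y)\phi_s(y)\,dy.$$

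These functions are convex, and their integrals over any bounded interval are bounded in $i$. By Jensen's inequality they are locally uniformly bounded. Hence a subsequence of $\nu_i$ converges weakly, and the transforms converge locally uniformly.

It follows that $f=\nu*\phi_s$ almost everywhere, for a measure $\nu\ge0$. Since $f$ is bounded, $\nu$ gives uniformly bounded mass to unit intervals. So $\nu*\phi_s$ is Lipschitz, and $\nu*\phi_\epsilon$ is bounded for each $\epsilon>0$. Finally, $(\nu*\phi_\epsilon)*\phi_s\to\nu*\phi_s$ uniformly as $\epsilon\to0$. ∎

**Lemma 2.** *Let $T=\tau e^Z$, where $Z$ has conditional density $f(z\mid x)$ given $X_j=x$ and $P(Z>0\mid X_j)\ge\gamma$. Suppose that $f_*(z)\le f(z\mid x)\le f_*(z)/\gamma$ on a set $A\subset(-\infty,0]$, where $f_*>0$. Suppose that on the rest of $(-\infty,0]$, $f(z\mid x)$ is bounded by a function of $z$ with integral $\epsilon$. Then there are a censoring time satisfying (C1) and a probability measure $Q$ such that the law of $(Y,\delta)$ given $X_j$ is at most $(1+\epsilon)Q$.*

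*Proof.* Given $(X_j,Z)=(x,z)$, and independently of everything else, set $C=\tau$ with probability

- $f_*(z)/f(z\mid x)$ if $z\in A$;
- $1$ if $z\le0$ and $z\notin A$;
- $\gamma/P(Z>0\mid X_j=x)$ if $z>0$.

Otherwise set $C=0$. All three probabilities lie in $[\gamma,1]$.

Given $X_j=x$, observed failures on $A$ have density $f_*$, and censoring at $\tau$ has probability $\gamma$. Censoring at 0 has probability at most $1-\gamma-\int_Af_*$. The remaining failures are dominated by a fixed measure of mass $\epsilon$. These four bounds are free of $x$ and have total mass $1+\epsilon$. ∎

**A masking construction.** Let $\gamma<\gamma_2<\gamma_1$, and suppose that $\mathcal D<\log(1/\gamma_1)$ on a closed interval $\mathcal B\subset[0,\infty)$.

For each $b\in\mathcal B$, some bounded $q$ makes $u_{q,b}$ take values in a compact subset of $(\gamma_1,1)$. The same $q$ works in a neighbourhood of $b$. A locally finite Lipschitz partition of unity therefore gives $q(b,v)\ge0$ with

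$$\gamma_1\le u_{q(b,\cdot),b}\le1\qquad(b\in\mathcal B).$$

On compact subsets of $\mathcal B$, this function is bounded and Lipschitz in $b$, uniformly in $v$.

Take a continuous $\mathcal B$-valued function $b(y)$ and put $\psi(y)=\eta^{-1}\int_0^yb(s)\,ds$. Given $V$, let $H$ have density

$$c_0\,e^{\psi(y)}q\{b(y),V\}\qquad\text{on }[y_0,y_1],$$

where $y_1\ge\eta B$. Choose $c_0$ so that this part has mass at most $1-\gamma$, and spread the remaining mass uniformly on $[y_1+1,y_1+2]$. Then $P(Z>0\mid X_j)\ge\gamma$.

Suppose that $[z-\eta B,z+\eta B]\subset[y_0,y_1]$, and that $b(\cdot)$ has oscillation $\omega\le1$ on the first of these intervals. Then $|\psi(z-\eta g)-\psi(z)+b(z)g|\le B\omega$, so

$$f(z\mid x)=c_0e^{\psi(z)}\big\{u_{q(b(z),\cdot),b(z)}(x)+O(\omega)\big\}. \tag{10}$$

For the given $q$, the implied constant depends only on $B$ and an upper bound for $b(z)$. Wherever the error term is small enough, the two-sided bound in Lemma 2 holds with $f_*=\gamma_2c_0e^\psi$.

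### Proof of Theorem 1

(a) If $X_j$ is independent of $(Y,\delta)$, then $\mu_1=m_1\Pi$. By (9), the density of $\mu/m_1$ lies in $[1,1/\gamma+1/m_1]$. Lemma 1, applied to a constant sequence, gives $\mathcal D(\theta)\le\log(1/\gamma+1/m_1)$. Since $P(Z<0)>0$, we have $m_1\to\infty$ as $\theta\to\infty$. Hence $\mathcal D_\infty\le\log(1/\gamma)$.

(b) Choose $\gamma_1>\gamma$ and $b_0>0$ so that the construction applies with $\mathcal B=[b_0,\infty)$. Take $y_0=-\infty$ and $y_1=B$. Moving left from $B$, let $b(y)$ rise linearly from $b_0+i$ to $b_0+i+1$ over consecutive intervals of length $L_i$, $i=0,1,\dots$.

The bounds and Lipschitz constants of $q$ on each range of $b$ are fixed before the lengths are chosen. Also $\psi(y)\le b_0y$ for $y\le0$. So the $L_i$ can be taken to increase fast enough that:

1. the error in (10) is small enough for every $z\le0$;
2. $\int_{-\infty}^Be^{\psi(y)}\sup_vq\{b(y),v\}\,dy<\infty$, so that $c_0$ exists.

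Since $\psi(z)/|z|\to-\infty$ as $z\to-\infty$, (10) shows that the model is light-tailed. Lemma 2 with $A=(-\infty,0]$ and $\epsilon=0$ gives independence. ∎

### Proof of Theorem 2

Put $D_{k,x}=\Lambda_{k,x}-\Lambda$ and

$$J_k(t,x)=G_k(t,x)-\int_0^tR_k(s,x)\,d\Lambda(s)=\int_0^tR_k(s,x)\,dD_{k,x}(s).$$

For $x\in\mathcal X$, the function $R_k(\cdot,x)$ is monotone on $\mathcal T$ with values in $[\lambda,1]$. Integration by parts gives, with $\|\cdot\|$ the supremum over $\mathcal T$,

$$\|J_k(\cdot,x)\|\le\|D_{k,x}\|\le(2/\lambda)\|J_k(\cdot,x)\|. \tag{11}$$

We first show that early failures avoid $I$. Let $\chi(x)=e^{-\theta\eta g(x,V)}\pi(x\mid V)$. By (4) and (5),

$$\chi(x)\le Ke^{-\theta\eta}\{\chi(x+d_1)+\chi(x+d_2)\}/2,\qquad x\in I.$$

Integrate over $I$, multiply by $E(e^{-\theta H}\mid V)$ and take expectations. Shift invariance of the dominating measure gives

$$E(e^{-\theta Z};X_j\in I)\le Ke^{-\theta\eta}m(\theta). \tag{12}$$

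We now bound the same quantity from below. Fix $x\in[a,a+w]$, and put $I'=(x,x+2w]$ and $\epsilon=\|D_{j,x}\|+\|D_{j,x+2w}\|$. The interval $I'$ contains the middle third of $I$, so $P(Y\ge t,X_j\in I')\ge\lambda$ on $\mathcal T$. By (11), for $t\le\tau$,

$$P(T\le t,X_j\in I)\ge G_j(t,x)-G_j(t,x+2w)\ge\lambda\Lambda(t)-\epsilon\ge\lambda\gamma P(T\le t)-\epsilon .$$

Let $F$ be the distribution function of $Z$ and $a_0=\lambda\gamma/K$. Since $F(0)\ge1/K$, for every real $z$,

$$P(Z\le z,X_j\in I)\ge\{a_0F(z)-\epsilon\}_+=a_0P\{Z\le z,\ F(Z)>\epsilon/a_0\}.$$

Integrating against $\theta e^{-\theta z}dz$ and applying Cauchy–Schwarz yields

$$E(e^{-\theta Z};X_j\in I)\ge a_0\big[m(\theta)-\{\epsilon\, m(2\theta)/a_0\}^{1/2}\big].$$

Take $c_2=\log(2K/a_0)$. Comparison with (12) gives

$$\epsilon\ge\frac{a_0\,m(\theta)^2}{4\,m(2\theta)}.$$

Each $D_{j,x}$ vanishes at 0 and is $(K/\lambda)$-Lipschitz in $t$. Hence $\int_{\mathcal T}|D_{j,x}|\,dt\ge\lambda\|D_{j,x}\|^2/(2K)$. All the cumulative hazards are at most $1/\lambda$, so $|e^{-\Lambda_{j,x}}-e^{-\Lambda}|\ge e^{-1/\lambda}|D_{j,x}|$. Add the contributions of $x$ and $x+2w$, and integrate over $x\in[a,a+w]$. Since $W_\xi\ge1/K$ and $w\ge1/K$, the result follows. ∎

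### Proof of Corollary 1

We have $m(\theta)\ge1/K$ and $m(2\theta)\le1+2\theta K\int_0^\infty e^{2\theta s-s^\alpha}ds$. If $\alpha>1$, the latter bound is at most $\exp\{c(1+\theta^{\alpha/(\alpha-1)})\}$ for a constant $c$. If $\alpha=1$ and $\theta\le1/4$, it is at most $1+K$. For large $\beta_0$, Theorem 2 therefore gives

$$\xi_j^\circ\ge\nu:=c'N^{-1/8}$$

for every $j$ in the statement, with a constant $c'>0$.

Work on the event (7). The Nelson–Aalen estimator in any stratum satisfies

$$\hat\Lambda-\Lambda=\int(1/\hat R-1/R)\,d\hat G+\int R^{-1}d(\hat G-G).$$

Since $R\ge\lambda$, both terms are $O(N^{-1/2})$ uniformly, the second by integration by parts. Failure times are distinct almost surely, so the jumps of $\hat\Lambda$ are $O(1/n)$ and $|\hat S-e^{-\hat\Lambda}|=O(1/n)$. Thus $\max_k|\hat\xi_k-\xi_k^\circ|=O(N^{-1/2})=o(\nu)$.

It remains to count the $k$ with $\xi_k^\circ\ge\nu/2$. By (11), each has $|J_k(t,x)|\ge\lambda\nu/8$ for some $(t,x)$. Increments of $J_k(\cdot,x)$ are bounded by those of the continuous function $G$. So, at the cost of halving this bound, $t$ can be taken from a common grid of $O(1/\nu)$ points. Moreover,

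$$J_k(t,x)=\mathrm{cov}\{I(\mathcal E_t)-\Lambda(t\wedge Y),\ I(X_k>x)\},$$

and the first argument is bounded. By (8), each grid point accounts for $O(\nu^{-2})$ covariates. The total is $O(\nu^{-3})=o(n/\log n)$. ∎

### Proof of Theorem 3(a)

*Step 1: choice of $\theta$.* By continuity, choose $b\in(0,\beta)$ with $\mathcal D(b)>\log(1/\gamma)$. If $\alpha=1$, take $b$ so close to $\beta$ that

$$\mathcal D(b)>\log\{1/\gamma+K(1-b/\beta)/\gamma\}.$$

Let $\theta=b/\eta$. Write $\theta=\rho(r\log N)^{1-1/\alpha}$ with fixed $\rho,r\in(0,1)$, which is possible because $b<\beta$.

By (9) and (C3), $m_1\ge\gamma e^\theta/K\to\infty$ if $\alpha>1$, and $m_1\ge\gamma/\{K(1-b/\beta)\}$ if $\alpha=1$. In both cases there is a constant $L$ such that, for large $n$ and all laws in the class,

$$1/\gamma+1/m_1\le L<e^{\mathcal D(b)}. \tag{13}$$

*Step 2: a population signal.* We claim that there is $\epsilon>0$ such that, for large $n$, every law in $\mathcal P_j$ has some $t\le\tau$ and $x$ with

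$$G(t)\ge N^{-r},\qquad|P(X_j>x\mid\mathcal E_t)-P(X_j>x)|\ge\epsilon. \tag{14}$$

Suppose not. Then, along a sequence of laws with $n\to\infty$, these differences are at most $\epsilon_n\to0$ whenever $G(t)\ge N^{-r}$.

Let $A_s=\{\delta=1,Z\le-s\}$. For $Z\le0$ we have $e^{-\theta Z}=1+\theta\int_0^{-Z}e^{\theta s}ds$. Therefore

$$\mu_1(x,\infty)=P(A_0,X_j>x)+\theta\int_0^\infty e^{\theta s}P(A_s,X_j>x)\,ds .$$

Since $P(A_0)\ge\gamma/K\ge N^{-r}$,

$$\sup_x|\mu_1(x,\infty)-m_1\Pi(x,\infty)|\le\epsilon_nm_1+\theta\int_0^\infty e^{\theta s}\min(N^{-r},Ke^{-s^\alpha})\,ds .$$

Split the integral at $s_0=(r\log N)^{1/\alpha}$. Here $\theta s_0=\rho r\log N$, and $s^\alpha\ge\theta s/\rho$ for $s\ge s_0$. The last term is thus at most

$$\{1+K\rho/(1-\rho)\}N^{-(1-\rho)r}\to0 .$$

Hence $\mu_1/m_1\to\Pi$ weakly. By (9) and (13), the measures $\mu/m_1$ are bounded and tight, and any weak limit lies between $\Pi$ and $L\Pi$. Lemma 1 gives $\mathcal D(b)\le\log L$, contradicting (13).

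*Step 3: ranking.* Work on the event (7), and put $v_0=\log n/(2N)$. For large $n$:

- every $t$ allowed in (6) has $G(t)\ge v_0$;
- every $t\le\tau$ with $G(t)\ge N^{-r}$ is allowed, because $N\ge n^{1-\kappa}$;
- when $G(t)\ge v_0$, the empirical difference in (6) is within $O\{(\log n)^{-1/2}\}$ of its population value, uniformly in $k,t,x$.

So (14) gives $\hat\zeta_j\ge3\epsilon/4$. Any $k$ with $\hat\zeta_k\ge3\epsilon/4$ has a population difference of at least $\epsilon/2$ at some $t$ with $G(t)\ge v_0$.

Choose $t_i$ with $G(t_i)=v_0(1+\epsilon/4)^i$. Moving $t$ down to the nearest $t_i$ changes a conditional probability given $\mathcal E_t$ by at most $\epsilon/4$. By (8) with $U=I(\mathcal E_{t_i})$, at most $4K/\{\epsilon^2G(t_i)\}$ covariates have a difference of at least $\epsilon/4$ at $t_i$. Summing over $i$ gives $O(1/v_0)=o(n/\log n)$ covariates. Hence $j\in\hat{\mathcal M}$. ∎

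### Proof of Theorem 3(b)

We first construct a law of $(X_j,V,T)$ that satisfies (1) and (C3), and to which Lemma 2 applies with $\epsilon=o(1/N)$. Throughout, $T=\tau e^Z$.

*Case $\alpha=1$.* Choose $\gamma_1>\gamma$ and a bounded, strictly positive $q$ with $\gamma_1\le u_{q,\beta}\le1$. Given $(X_j,V)$, let $e^Z$ be exponential with rate $c_0q(V)e^{-\beta g(X_j,V)}$. This is a proportional hazards model of the form (1). For $z\le0$,

$$f(z\mid x)=c_0e^z\{u_{q,\beta}(x)+O(c_0)\},\qquad P(Z>0\mid X_j)=1-O(c_0).$$

For small fixed $c_0$, Lemma 2 applies with $\epsilon=0$. Condition (C3) holds for large $K$.

*Case $\alpha>1$.* By continuity, choose $\beta_1>\beta$ and $\gamma_1>\gamma$ so that the masking construction applies with $\mathcal B=[0,\beta_1]$. Put $z_n=(\log N)^{1/\alpha}$ and $\vartheta=\beta_1/\eta$, and take

$$b(y)=\beta_1\min\{1,(-y-2)_+\},\qquad[y_0,y_1]=[-z_n,1].$$

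Then $\psi=0$ on $[-2,1]$, $\psi\le0$ throughout, and $\psi(y)\le\vartheta(y+3)$ for $y\le-3$. For large $n$ we have $\int_{-\infty}^1e^\psi\le5$, so the constant $c_0=(1-\gamma)/(5\sup q)$ is admissible.

The error in (10) is $O(\eta)=o(1)$. The two-sided bound in Lemma 2 thus holds on $A=[-z_n+\eta B,0]$. To the left of $A$, the density vanishes outside an interval of length $2\eta B\le1$. On that interval it is at most

$$e^{-\vartheta(z_n-4)}=N^{-\beta_1/\beta+o(1)}.$$

Hence $\epsilon=o(1/N)$.

To check (C3), note first that $P(Z\le-1)\ge\gamma_2c_0$. Next, $P(Z\le-z)\le e^{-\vartheta(z-4)}$ for $z\ge4$, and this probability is zero for $z>z_n+1$. The concave function $\vartheta(z-4)-z^\alpha$ is positive at $z=5$ for large $n$. It is also positive at $z=z_n+1$, because $\vartheta z_n=(\beta_1/\beta)\log N$. So it is positive in between, and (C3) holds once $K\ge\max\{e^{5^\alpha},1/(\gamma_2c_0)\}$.

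In both cases $f(z\mid x)=O(e^z)$ for $z\le0$. So $T$ has a bounded density on $[0,\tau]$, as used in the remark after Theorem 3.

*Conclusion.* Let $P^{(j)}$ use this model for covariate $j$, with the censoring of Lemma 2. Let the other covariates be independent draws from $\Pi$, independent of everything else. Then (C4) holds and $P^{(j)}\in\mathcal P_j$.

Let $\mathbb Q$ be the law of $n$ independent observations from $Q\otimes\Pi^{\otimes p}$, which does not depend on $j$. The law of the sample under $P^{(j)}$ is at most $(1+\epsilon)^n\mathbb Q$. Since $n\epsilon=o(\log p)$,

$$\frac1p\sum_{j=1}^pP^{(j)}(j\in\tilde{\mathcal M})\le e^{n\epsilon}\,\frac{E_{\mathbb Q}|\tilde{\mathcal M}|}{p}\le p^{-1/2+o(1)}.\qquad ∎$$
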